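\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cl}[1]{\langle #1\rangle}

\title{Decomposing Bimatrix Games in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang and Pauly find a Nash equilibrium of a bimatrix game with $S$ cells in $O(S^2f(\lambda))$ steps, where $\lambda$ is the size of the largest component under sums and products and $f$ is the cost of solving a component. We reduce this to $O(S\log^2S+\sqrt S\,f(\lambda))$ arithmetic steps, even if strategies have been shuffled or copied and payoffs have been shifted in strategically irrelevant ways. A Las Vegas version replaces the size of the components by their \emph{width}, which is never larger and equals $2$ for some arbitrarily large irreducible games. For bounded width its expected number of steps is near-linear, and on square games this is optimal up to logarithmic factors.
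\end{abstract}

\section{Introduction}
A bimatrix game $G=(A,B)$ consists of two rational $n\times m$ matrices, and its size is $S=nm$. One player selects a row $i$ while the other selects a column $j$, and they are paid $A_{ij}$ and $B_{ij}$ respectively. A Nash equilibrium is a pair of probability distributions, on the rows and on the columns, each of which is a best response to the other.

Computing an equilibrium is PPAD-complete \cite{dgp,cdt}, which has led to a search for fixed-parameter tractable (fpt) algorithms \cite{estivill,hermelin}. Jiang and Pauly \cite{jp} obtained one by recursively writing a game as a \emph{sum} or a \emph{product} of smaller games. Let $\lambda$ be the size of the largest piece that remains, and suppose that an external solver handles games of size at most $k$ in time $f(k)$. Their algorithm then takes $O(S^2f(\lambda))$ steps. It reads the pieces from fixed positions in the matrices, so $\lambda$ depends on the order in which the strategies are listed.

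In this paper we improve both the running time and the parameter. We use two parameters $\omega\le\lambda^*\le\lambda$. The first, $\lambda^*$, is the size of the largest piece in the best decomposition, where at every level one may also permute strategies, copy them, and shift payoffs in ways that do not affect incentives. The second, $\omega$, measures the pieces by their \emph{width} instead of their size. Theorem~\ref{thm:main} finds an exact equilibrium in
\[O\big(S\log^2S+\sqrt S\,f(\lambda^*)\big)\]
steps deterministically, and in
\[O\big(S\log^2S+\omega^4(n+m)\log S+\sqrt S\,f(\omega^2)\big)\]
expected steps. Neither a decomposition nor the parameter has to be supplied. There are arbitrarily large games with $\lambda^*=S$ and $\omega=2$, and on square games $\Omega(S)$ steps are necessary already for $\lambda^*=1$. If strictly dominated strategies may also be added at every level, the term $S\log^2S$ becomes $S(n+m)$. The estimate in \cite{jp} for that variant is $O(S^4f(\lambda))$. Throughout, an arithmetic operation or a comparison counts as one step. The length of the numbers is bounded in Proposition~\ref{prop:bits}.

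Products go back to \cite{pauly}, and we take the rules for combining equilibria across sums and products from \cite{jp}. Davis, Benisch, Carley and Sadeh \cite{davis} find unknown factors of games with bounded payoffs in expected polynomial time. Aprile et al.\ \cite{aprile} recognize a related matrix product up to permutations in polynomial time, by submodular minimization. Our product test is deterministic and near-linear in the worst case.

Width is based on a reduction of Conitzer and Sandholm \cite{cs}, who replace a suitable subgame by one of its equilibria. They find such a subgame in polynomial time, and they solve a class of triangular games (ALAGIU games) in linear time. We call these subgames \emph{modules}, after their relatives in graph theory \cite{fouquet,buixuan}. What we add is a parameter that no choice of reductions can increase, and a way to find a whole sequence of reductions in expected near-linear time when that parameter is bounded.

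\section{Products, Sums and Modules of Games}
In a product, two games are played side by side. In a sum, each player picks one of two games, and only the column player wants the picks to agree. A module is a part of a game in which a player's precise choice matters to her only if the opponent plays in that part too.

We write $I$ and $J$ for the sets of rows and columns, $M_{ij}=(A_{ij},B_{ij})$, and $G[I',J']$ for the \emph{subgame} on nonempty sets $I'\subseteq I$ and $J'\subseteq J$. Arguments about rows and $A$ have counterparts for columns and $B$, which we usually leave implicit.

\begin{definition}
Games are \emph{isomorphic}, $G\cong H$, if they differ by permutations of the rows and of the columns and by \emph{shifts}. A shift adds a constant to a column of $A$ or to a row of $B$. Games are \emph{equivalent}, $G\sim H$, if one arises from the other by isomorphisms and by inserting or deleting copies of rows and columns.
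\end{definition}

If $G\sim H$, then every subgame of $G$ is equivalent to a subgame of $H$, as one checks for each of the generating operations.

\subsection{Products}
\begin{definition}[\cite{pauly,jp}]
The rows of $G_1\times G_2$ are pairs of rows, its columns are pairs of columns, and $M_{(i_1,i_2),(j_1,j_2)}=M^1_{i_1j_1}+M^2_{i_2j_2}$. If $G\cong G_1\times G_2$, we call $G_1$ and $G_2$ \emph{factors} of $G$. The product is \emph{proper} if neither factor is a $1\times1$ game.
\end{definition}

Playing equilibria of the two factors independently gives an equilibrium of the product \cite[Theorem 2]{jp}. The product respects $\cong$ and $\sim$, and it is associative and commutative up to $\cong$. Fixing one coordinate shows that every factor is isomorphic to a subgame.

Rows $i,i'$ are \emph{twins} if $M_{ij}-M_{i'j}$ does not depend on $j$, and twin columns are defined likewise. The subgame $G^\circ$ keeps from each class of twin rows one with the largest $A$-payoffs, and from each class of twin columns one with the largest $B$-payoffs.

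\begin{lemma}\label{lem:twins}
The game $G^\circ$ is twin-free, and its equilibria are equilibria of $G$. If $G\sim H$, then $G^\circ\cong H^\circ$. Moreover, $(G_1\times G_2)^\circ\cong G_1^\circ\times G_2^\circ$.
\end{lemma}
\begin{proof}
The difference of two rows takes the same value on twin columns, so the deletions create no new twins. A deleted strategy is never better than its retained twin. Twin rows with equal $A$-payoffs are copies up to a shift, so the breaking of ties does not affect $G^\circ$ up to isomorphism. Shifts preserve the twin classes and the ranking within them, and copies only add ties. Finally, a function $\delta_1(j_1)+\delta_2(j_2)$ is constant if and only if both terms are. So the twin classes of a product are the products of twin classes, and a pair of best members is a best member.
\end{proof}

A twin-free game with one row or one column is a $1\times1$ game, and factors of twin-free games are twin-free. Hence both factors of a proper twin-free product have at least two rows and two columns.

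For the rest of this subsection let $G$ be twin-free. Fix a column $j_*$, and order the rows lexicographically by their \emph{keys} $\kappa(i)=(M_{ij}-M_{ij_*})_{j\in J}\in\mathbb Q^{2m}$, which are distinct. Order the columns in the same manner. Denote both the least row and the least column by $0$, and put
\[D(i,j)=M_{ij}-M_{i0}-M_{0j}+M_{00}.\]
We have $\kappa(i)-\kappa(0)=(D(i,j)-D(i,j_*))_j$, so $D(i,\cdot)$ determines $i$. Define a partial addition of rows by
\[i=g\oplus h\quad\Longleftrightarrow\quad D(i,\cdot)=D(g,\cdot)+D(h,\cdot)\ \text{ and }\ A_{i0}+A_{00}=A_{g0}+A_{h0}.\]
Columns are added in the same way, using $B_{0j}$. Since $\kappa(g\oplus h)=\kappa(g)+\kappa(h)-\kappa(0)$, we have
\begin{equation}\label{eq:order}
g\oplus h>g\qquad\text{whenever }h\ne0\text{ and }g\oplus h\text{ is defined.}
\end{equation}
A \emph{factorization} is a tuple $(I_1,J_1;I_2,J_2)$ of sets containing $0$ such that $\oplus$ gives bijections $I_1\times I_2\to I$ and $J_1\times J_2\to J$, and $D$ vanishes on $I_1\times J_2$ and on $I_2\times J_1$.

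\begin{lemma}\label{lem:fact}
For a factorization, $\oplus$ induces an isomorphism $G[I_1,J_1]\times G[I_2,J_2]\cong G$, and $I_1$ is the set of rows $i$ with $D(i,\cdot)=0$ on $J_2$. Conversely, if $G\cong G_1\times G_2$, then there is a factorization with $G[I_s,J_s]\cong G_s$ for $s=1,2$.
\end{lemma}
\begin{proof}
For $i_s\in I_s$ and $j_s\in J_s$, expanding in both arguments gives
\begin{equation}\label{eq:add}
D(i_1\oplus i_2,\,j_1\oplus j_2)=D(i_1,j_1)+D(i_2,j_2).
\end{equation}
Now $A_{ij}-A_{0j}$ is the first coordinate of $D(i,j)$ plus $A_{i0}-A_{00}$. So $A_{i_1\oplus i_2,j_1\oplus j_2}-A_{i_1j_1}-A_{i_2j_2}$ depends only on the column, as required. If $D(i_1\oplus i_2,\cdot)$ vanishes on $J_2$, then $D(i_2,\cdot)$ vanishes everywhere by \eqref{eq:add}, so $i_2=0$.

For the converse, shifts do not change $D$, $A_{i0}-A_{00}$ or $B_{0j}-B_{00}$, so these can be computed in $G_1\times G_2$. Let $I_s$ and $J_s$ consist of the strategies that differ from $0$ at most in coordinate $s$. The conditions then follow from the definition of the product.
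\end{proof}

The next lemma is an analogue of the refinement property of Cartesian products of connected graphs \cite{sabidussi}.

\begin{lemma}\label{lem:refine}
If $G\cong G_1\times\dots\times G_r$ is twin-free, then every factor of $G$ is isomorphic to a product $H_1\times\dots\times H_r$ in which each $H_s$ is a factor of $G_s$.
\end{lemma}
\begin{proof}
By induction it suffices to treat $r=2$. Take factorizations $(I_1,J_1;I_2,J_2)$ for $G_1\times G_2$ and $(I_1',J_1';I_2',J_2')$ with the given factor first. We claim that for $g_s\in I_s$, the row $g_1\oplus g_2$ lies in $I_1'$ if and only if both $g_1$ and $g_2$ do.

The ``if'' part follows from the description of $I_1'$ in Lemma~\ref{lem:fact}. For the other part, let $h_s\in I_2'$ be the second coordinate of $g_s$ in the primed factorization. Then $D(h_1,\cdot)+D(h_2,\cdot)$ vanishes on $J_2'$, and hence everywhere by \eqref{eq:add}. Thus $\kappa(h_1)+\kappa(h_2)=2\kappa(0)$. As $0$ is the least row, $h_1=h_2=0$.

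The same holds for columns. So $G[I_1',J_1']\cong H_1\times H_2$ with $H_s=G[I_1'\cap I_s,J_1'\cap J_s]$. Exchanging the roles of the two factorizations shows that $H_s$ is a factor of $G[I_s,J_s]$.
\end{proof}

\begin{theorem}\label{thm:product}
In $O(S\log^2S)$ steps one can decide whether a twin-free game is isomorphic to a proper product, and if so find a corresponding factorization.
\end{theorem}
\begin{proof}
Assume $n,m\ge2$. We maintain candidates $R\ni0$ and $C\ni0$ for $I_2$ and $J_2$, starting from $R=I$ and $C=J$. A statement such as $g\oplus h\in R$ includes that the sum is defined. To \emph{halve} $R$ with $g\in R\setminus\{0\}$, take the least column $c$ with $D(g,c)\neq0$ and replace $R$ by
\[R'=\{h\in R: D(h,c)=0\text{ and }g\oplus h\in R\}.\]
Then $0\in R'$. The map $h\mapsto g\oplus h$ injects $R'$ into $R\setminus R'$, so $|R'|\le|R|/2$. The set $C$ is halved analogously.

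First halve $R$ with the least nonzero row. Then perform rounds of the following form.
\begin{enumerate}
\item Set $U=I$ and $P=\emptyset$. While $U\ne\emptyset$, let $g=\min U$, check that every $h\in R$ has $g\oplus h\in U$, add $g$ to $P$, and remove $g\oplus R$ from $U$. Obtain a set $Q$ from $J$ and $C$ in the same way.
\item Check that every $h\in R$ has $D(h,\cdot)=0$ on $Q$. Check that every $e\in C$ has $D(\cdot,e)=0$ on $P$.
\end{enumerate}
When a check fails, halve $R$ or $C$ with the least element for which it fails, and start a new round. This element is never $0$.

There are $O(\log S)$ rounds. Each evaluates at most $2n$ sums of rows and $2m$ sums of columns. A sum of rows is found in $O(m\log n)$ steps by binary search among the sorted keys. This gives the time bound.

The last round passes all checks, so $(P,Q;R,C)$ is a factorization, and $|R|\le n/2$. It is proper unless $R=\{0\}$. It remains to show that $R\ne\{0\}$ if some proper factorization $(I_1,J_1;I_2,J_2)$ exists. By \eqref{eq:order}, the least nonzero row lies in $I_1$ or in $I_2$, say in $I_1$. Call the sets $T\oplus I_2$ with $T\subseteq I_1$, and the sets $T\oplus J_2$ with $T\subseteq J_1$, \emph{cylinders}. Cylinders of rows are closed under Boolean operations and have the following properties, as do cylinders of columns.
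\begin{enumerate}
\item[(a)] The least element of a nonempty cylinder lies in $I_1$, by \eqref{eq:order}.
\item[(b)] For $c\in J_1$, the set $\{h:D(h,c)=0\}$ is a cylinder, by \eqref{eq:add}.
\item[(c)] For $g\in I_1$ and a cylinder $U$, the set $\{h:g\oplus h\in U\}$ is a cylinder. So is $g\oplus U$, if all these sums are defined.
\end{enumerate}
To see (c), suppose that $g\oplus(h_1\oplus h_2)=i_1\oplus i_2$ with $h_s,i_s\in I_s$. Comparing $D$ on $J_2$ gives $h_2=i_2$, and cancelling gives $g\oplus h_1=i_1$. Then $g\oplus(h_1\oplus h)=i_1\oplus h$ for all $h\in I_2$, which proves both assertions.

By induction over the run, $R$, $C$ and $U$ are cylinders, $P\subseteq I_1$ and $Q\subseteq J_1$. Indeed, the elements failing a check form a cylinder by (b) and (c). By (a) and (b), every halving therefore uses a row of $I_1$ and a column of $J_1$, and so it produces a cylinder. A cylinder containing the row $0$ contains $I_2$. Hence $R\supseteq I_2\ne\{0\}$.
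\end{proof}

\subsection{Sums}
\begin{definition}[\cite{jp}]
A \emph{sum} $G_1+G_2$ has $G_1$ and $G_2$ as diagonal blocks and the payoffs $(K,-K)$ in all other cells, where $K$ exceeds the absolute value of every payoff of $G_1$ and $G_2$.
\end{definition}

We need a description of sums that survives isomorphisms. A \emph{split} of $G$ consists of partitions $I=I_1\sqcup I_2$ and $J=J_1\sqcup J_2$ into nonempty sets such that, for $s=1,2$,
\begin{itemize}
\item each column $j\in J_s$ of $A$ attains its maximum exactly on $I_{3-s}$, and
\item each row $i\in I_s$ of $B$ attains its minimum exactly on $J_{3-s}$.
\end{itemize}
Its \emph{blocks} are $G[I_1,J_1]$ and $G[I_2,J_2]$. A game is \emph{null} if all rows of $A$ are equal and all columns of $B$ are equal. A null game $H$ is equivalent to a $1\times1$ game, so $G\times H\sim G$.

\begin{lemma}\label{lem:split}
\begin{enumerate}
\item A game splits if and only if it is isomorphic to a sum. The split is unique up to the order of the blocks. If $G$ splits and $G\sim H$, then $H$ splits, with equivalent blocks.
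\item If $G$ splits, then $G^\circ\sim G$.
\item If $G_1\times G_2$ splits, then $G_1$ or $G_2$ is null.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A sum splits into its summands. Given a split, shift all column maxima of $A$ to $K$ and all row minima of $B$ to $-K$. For large $K$ this gives a sum. The sets $I_1,I_2$ are the only sets of pure best responses to columns, and they determine $J_1,J_2$. Shifts preserve a split, and a copy of a strategy belongs to the same block as the original.

(2) The $A$-difference of two rows from different blocks takes both signs, so they are not twins. For two rows of one block it vanishes on the columns of the other block. Hence twin rows have equal $A$-payoffs and are copies up to a shift. The same holds for columns.

(3) The best responses to a column $(j_1,j_2)$ form a set $R_1(j_1)\times R_2(j_2)$. Only two such sets occur, so one of the maps $R_1,R_2$ is constant, say $R_2$. The two sets cover all rows, so the value of $R_2$ is the set of all rows of $G_2$. Thus all rows of $A^2$ are equal, and the block of a row $(i_1,i_2)$ depends only on $i_1$.

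Apply the same argument to the sets on which the rows of $B$ attain their minimum. For some $s$, all columns of $B^s$ are equal, and the block of a row depends only on $i_{3-s}$. As both blocks are nonempty, $s=2$. So $G_2$ is null.
\end{proof}

The following is \cite[Theorem 7]{jp} in a form that is invariant under shifts.

\begin{lemma}\label{lem:combine}
Let $(x^s,y^s)$ be equilibria of the blocks of a split, padded with zeros. Choose $i_s$ and $j_s$ in their supports, and put
\[a_s=(Ay^s)_{i_{3-s}}-(Ay^s)_{i_s},\qquad b_s=(B^{T}x^s)_{j_s}-(B^Tx^s)_{j_{3-s}}.\]
Then $x=b_2x^1+b_1x^2$ and $y=a_2y^1+a_1y^2$ form an equilibrium after normalization.
\end{lemma}
\begin{proof}
All $a_s$ and $b_s$ are positive. The rows of $I_s$ earn the same against $y^{3-s}$, so the support of $x^s$ is optimal within $I_s$ against $y$. Also $(Ay)_{i_2}-(Ay)_{i_1}=a_2a_1-a_1a_2=0$. The argument for columns is the same.
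\end{proof}

\subsection{Modules}
\begin{definition}
A set $X\subseteq I\sqcup J$ is a \emph{module} if all rows in $X$ have the same $A$-payoff against each column outside $X$, and all columns in $X$ have the same $B$-payoff against each row outside $X$. It is \emph{nontrivial} if it contains two strategies of one player. It is \emph{minimal} if it is inclusion-minimal among the nontrivial modules.
\end{definition}

The set of all strategies is a module, and modules are closed under intersection. So every set $F$ lies in a least module $\cl F$.

\begin{definition}
A set $F$ of strategies of one player is \emph{tight} if every module containing two members of $F$ contains all of $F$. The \emph{width} $w(G)$ is the largest cardinality of a tight set.
\end{definition}

Clearly $w(G)\le\max(n,m)$, and width is invariant under isomorphism. It does not increase in subgames, because modules restrict to modules. Suppose that $I\sqcup J$ can be divided recursively into modules, down to single strategies, with at most $k$ parts at each division. Then $w(G)\le k$: at the last module of the recursion that contains a given tight set, no part contains two of its members.

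\begin{lemma}\label{lem:minimal}
A minimal module has at most $w(G)$ rows and at most $w(G)$ columns.
\end{lemma}
\begin{proof}
If a module $Y$ contains two rows of the minimal module $X$, then $X\cap Y$ is nontrivial, so $X\subseteq Y$. Thus the rows of $X$ form a tight set, and so do its columns.
\end{proof}

To \emph{contract} a nontrivial module $X$, take an equilibrium $(x,y)$ of the subgame on $X$. Replace the rows of $X$ by the single row $x$ and the columns of $X$ by the single column $y$, with expected payoffs. If $X$ contains strategies of only one player, keep any one of them, regarded as $x$ or $y$. We write $G/X$ for the result. For every row $i\in X$ and every column $c$ of $G/X$,
\begin{equation}\label{eq:compl}
A_{ic}\le A_{xc},\qquad\text{with equality if }x_i>0.
\end{equation}
For $c=y$ this is the equilibrium condition, and otherwise it is the module condition. The inequality shows that \emph{every equilibrium of $G/X$ is an equilibrium of $G$}, once $x$ and $y$ are expanded. This is the reduction of Conitzer and Sandholm \cite{cs}. The equality case shows that a contraction cannot spoil other modules, even those that overlap $X$.

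\begin{theorem}\label{thm:survive}
For a module $Y$ of $G$, let $Y'$ be the set of strategies of $G/X$ whose support meets $Y$. Then $Y'$ is a module of $G/X$. Moreover $w(G/X)\le w(G)$, for every choice of $X$ and $(x,y)$.
\end{theorem}
\begin{proof}
By \eqref{eq:compl}, each row of $Y'$ has the same $A$-payoffs as some row of $Y$ against all columns of $G/X$. A column outside $Y'$ is a mixture of columns outside $Y$, so all rows of $Y$ earn the same against it. Together with the argument for columns, this shows that $Y'$ is a module.

Let $E$ be tight in $G/X$. Among the modules $Y$ of $G$ with $E\subseteq Y'$, choose an inclusion-minimal one. From the support of each member of $E$ pick a strategy in $Y$. The supports are disjoint, so this gives a set $F$ with $|F|=|E|$. Suppose that a module $Z$ contains two members of $F$. Then $(Y\cap Z)'$ contains two members of $E$, and hence all of $E$. By the choice of $Y$, we get $F\subseteq Y\subseteq Z$. So $F$ is tight in $G$.
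\end{proof}

\subsection{The parameters}
\begin{definition}
A \emph{construction} of $G$ is a finite rooted tree of games with root $G$, in which every inner node is a sum or the product of its two children, or is equivalent to its only child. Let $\lambda^*(G)$ be the least $k$ such that some construction has all leaves of size at most $k$. Let $\omega(G)$ be the least $k$ such that some construction has all leaves of width at most $k$.
\end{definition}

A run of the algorithm of \cite{jp} is a construction, and so is the tree with a single node. Hence
\[\omega(G)\le\lambda^*(G)\le\lambda(G)\qquad\text{and}\qquad\omega(G)\le w(G).\]

\section{Examples}
We first show that $\omega$ can be far smaller than $\lambda^*$. Let $n\ge3$ be prime. Let $A_{ij}=0$ for $i<j$ and $B_{ij}=0$ for $i>j$, which is a triangular pattern of the kind studied in \cite{cs}. Require that $A_{nn}<0$, that $A_{j+1,j}$ is the strict maximum of column $j$ for $j<n$, and that $B_{ii}$ is the strict maximum of row $i$. The entries are otherwise arbitrary. For $n=5$, with the maxima marked by $\bullet$ and the negative entry by $-$, the pattern is
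\[A=\begin{pmatrix}\ast&0&0&0&0\\ \bullet&\ast&0&0&0\\ \ast&\bullet&\ast&0&0\\ \ast&\ast&\bullet&\ast&0\\ \ast&\ast&\ast&\bullet&-\end{pmatrix},\qquad
B=\begin{pmatrix}\bullet&\ast&\ast&\ast&\ast\\0&\bullet&\ast&\ast&\ast\\0&0&\bullet&\ast&\ast\\0&0&0&\bullet&\ast\\0&0&0&0&\bullet\end{pmatrix}.\]
Such a game has no pure equilibrium and no strictly dominated strategy. Distinct strategies of a player have distinct sets of best responses, so the game is twin-free and does not split. As $n$ is prime, it is not isomorphic to a proper product either. Proposition~\ref{prop:components} below therefore gives $\lambda^*=n^2$. On the other hand, the first $t$ rows and the first $t$ columns form a module for every $t$. So no three strategies form a tight set, and $\omega=w=2$.

Modules alone are not enough either. Index the strategies by $\xi,\eta\in\{\pm1\}^t$, and let
\[A_{\xi\eta}=-B_{\xi\eta}=\sum_{s=1}^t2^s\xi_s\eta_s.\]
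Any two strategies of a player earn different payoffs against every strategy of the opponent. So the whole game is the only nontrivial module, and $w=2^t$. But the game is a product of $2\times2$ games, so $\omega\le2$. This bound persists under all sums, products and equivalences applied to these two families.

Finally, Theorem~\ref{thm:survive} needs the mixtures to form an equilibrium. For
\[A=\begin{pmatrix}0&0\\-1&0\\0&1\end{pmatrix}\]
and any $B$, rows $1,2$ with column $1$ form a module, and so do rows $1,3$ with column $2$. Merging rows $1$ and $2$ with equal weights would destroy the second module. The equilibrium of the first module gives row $2$ no weight.

\section{The algorithm}
To solve a game we proceed as follows.
\begin{enumerate}
\item Split the game and then its blocks, for as long as possible. Treat each final block $H$ by steps 2--4, and combine the results by Lemma~\ref{lem:combine}.
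\item Compute $H^\circ$. If its size is at most half that of $H$, solve $H^\circ$ recursively.
\item Otherwise apply Theorem~\ref{thm:product} to $H^\circ$. If it is isomorphic to a proper product, solve both factors recursively and combine the results.
\item Otherwise call $H^\circ$ a \emph{component}. In variant (a), pass it to the external solver. In variant (b), contract minimal modules until a $1\times1$ game remains, using the solver for the modules.
\end{enumerate}
By Section 2, the output is always an equilibrium.

\begin{theorem}\label{thm:main}
Let $G$ be an $n\times m$ game of size $S\ge2$. Both variants find an exact Nash equilibrium with at most $\min(n,m)\le\sqrt S$ calls to the solver, each on a game of size at most $\lambda^*(G)$.
\begin{enumerate}
\item[(a)] Variant (a) is deterministic and takes $O(S\log^2S)$ further steps.
\item[(b)] In variant (b), every call is on a game with at most $\omega=\omega(G)$ rows and at most $\omega$ columns. A randomized implementation takes $O(S\log^2S+\omega^4(n+m)\log S)$ further steps in expectation. A deterministic one takes $O(\omega^2(n+m)^3\log S)$.
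\end{enumerate}
\end{theorem}

Vertex enumeration solves each call in (b) in $2^{O(\omega)}$ steps. For bounded $\omega$, the expected total is thus $O(S\log^2S)$. The theorem follows from three propositions. The first compares the algorithm with all constructions at once.

\begin{proposition}\label{prop:components}
For every construction of $G$, each component is isomorphic to a subgame of one of its leaves.
\end{proposition}
\begin{proof}
Let $\mathcal L$ be the class of games equivalent to a subgame of a leaf. It is closed under subgames and contains the null games. Let $\mathcal C$ be its closure under sums, products and equivalence, so that $G\in\mathcal C$. Call a game \emph{basic} if it lies in $\mathcal L$ or is equivalent to a sum of two members of $\mathcal C$. Since products respect equivalence, every $H\in\mathcal C$ satisfies
\begin{equation}\label{eq:normal}
H\sim H_1\times\dots\times H_r\qquad\text{with all }H_t\text{ basic.}
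\end{equation}
We first show that steps 1--3 do not lead out of $\mathcal C$.

Suppose that $H\in\mathcal C$ splits. Repeated use of Lemma~\ref{lem:split}(1) and (3) gives $H\sim H_t$ for some $t$. If $H_t\in\mathcal L$, the blocks of $H$ lie in $\mathcal L$. Otherwise they are equivalent to the two summands, by Lemma~\ref{lem:split}(1). In both cases they lie in $\mathcal C$.

Next, $H^\circ\cong H_1^\circ\times\dots\times H_r^\circ$ by Lemma~\ref{lem:twins}. Each $H_t^\circ$ is basic, because $\mathcal L$ is closed under subgames and by Lemma~\ref{lem:split}(2). So $H^\circ\in\mathcal C$.

By Lemma~\ref{lem:refine}, a factor of $H^\circ$ is isomorphic to a product of factors of the $H_t^\circ$. A factor of a game in $\mathcal L$ lies in $\mathcal L$. A factor of a game that splits is null or equivalent to that game, by Lemma~\ref{lem:split}(3). So the factors of $H^\circ$ lie in $\mathcal C$.

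Now suppose that $H$ reaches step 4. Then all but at most one of the $H_t^\circ$ are $1\times1$ games. So we may write $H\sim H_1\times T$, where $T^\circ$ is a $1\times1$ game and $H^\circ\cong H_1^\circ$.

Assume that $H_1$ splits. Since $H$ does not, $T$ is not null. Say that $T$ has two rows with different $A$-payoffs; the case of columns is the same. All rows of $T$ are twins, so every row of $H_1\times T$ has a twin with different $A$-payoffs. Equivalence preserves this property, so every twin class of rows of $H$ has at least two members. But then step 2 would have applied.

Hence $H_1\in\mathcal L$, that is, $H_1\sim H'$ for a subgame $H'$ of a leaf. Then $H^\circ\cong(H')^\circ$, which is a subgame of the same leaf.
\end{proof}

\begin{proposition}\label{prop:time}
Steps 1--3 take $O(S\log^2S)$ steps over the whole recursion. The components together have at most $n$ rows and at most $m$ columns.
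\end{proposition}
\begin{proof}
At the start of step 1, sort each column of $A$ in decreasing order and each row of $B$ in increasing order. A split removes exactly the leading group of equal entries from each list. So the entries in a current block always form final segments of the lists.

To test a block, read the leading groups of all its rows and columns. One column determines the only candidate for $\{I_1,I_2\}$, and the definition is checked in time proportional to the number of entries read. If the test succeeds, these entries lie outside both new blocks and are not read again. They also pay for Lemma~\ref{lem:combine}, whose cost is linear in the number of strategies. If the test fails, the block is final, and the cost is at most proportional to its size. So step 1 takes $O(S\log S)$ steps.

The final blocks have total size at most $S$. Twins are found by sorting keys, so steps 2 and 3 take $O(S\log^2S)$ steps outside the recursive calls. Factors in step 3 have sizes $S_1,S_2\ge4$, so $S_1+S_2\le S_1S_2/2$. The recursive calls therefore have total size at most $S/2$, and the time bound follows by summing a geometric series.

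A split preserves the total number of rows, and deleting twins does not increase it. A factorization replaces $n_1n_2$ rows by $n_1+n_2\le n_1n_2$ rows. The same holds for columns.
\end{proof}

\begin{proposition}\label{prop:contract}
An $n\times m$ game of width $w$ can be reduced to a $1\times1$ game by contracting minimal modules, with at most $\min(n,m)$ calls to the solver, each on a game with at most $w$ rows and $w$ columns. Without knowledge of $w$, this takes $O(S\log S+w^4(n+m)\log S)$ further steps in expectation, or $O(w^2(n+m)^3\log S)$ deterministically.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:survive}, the width never exceeds $w$, so Lemma~\ref{lem:minimal} bounds the modules. A module with at most one row or at most one column is contracted using pure strategies, without the solver. Every other contraction removes both a row and a column, which bounds the number of calls. Put $N=n+m$.

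\emph{Comparing strategies.} We use labels in the manner of Karp, Miller and Rosenberg \cite{kmr}. Keep a balanced binary tree whose leaves are the positions of the columns. At each node, give each row a label in $\{1,\dots,n\}$, such that two rows have equal labels if and only if their $A$-payoffs agree on the current columns below the node. Labels are computed by sorting at a leaf, and by radix sorting the pairs of children's labels at an inner node. Changing or deleting a column thus costs $O(n\log S)$. By descending the tree, one can list up to $t$ columns on which two given rows differ in $O(t\log S)$ steps. We keep the corresponding structure for $B$.

In a contraction, let $x$ take the place of a row in its support, and $y$ that of a column in its support. By \eqref{eq:compl}, the structure for $A$ then needs only column updates. A module with $q\ge2$ columns causes $q$ such updates and removes $q-1$ columns, and a module with fewer columns causes none. Hence building and maintaining the payoffs and both structures costs $O(S\log S)$ in total. We record the mixtures and expand them once, at the end.

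Let $p$ be a pair of strategies of one player. We grow $\cl p$ by comparing each member with the first member that belongs to the same player, and adding the strategies on which the two differ. In $O(k^2\log S)$ steps this either yields $2k+1$ members of $\cl p$, or yields all of $\cl p$ and shows that $|\cl p|\le2k$.

\emph{The deterministic search.} Do this for all pairs, for $k=2,4,8,\dots$, until some $\cl p$ has at most $2k$ members. This happens at the latest when $k\ge w$. A smallest such set is a minimal module, because every nontrivial module contains some $\cl p$. There are at most $N$ contractions, which gives the deterministic bound.

\emph{The randomized search.} Fix $k$, and keep the current strategies in a list. A \emph{round} is as follows.
\begin{enumerate}
\item[(i)] If the list has at most $2k$ members, contract a minimal module and end the round.
\item[(ii)] Among the first $2k+1$ members take $k+1$ strategies of one player. Choose a pair $p$ of them uniformly at random, and grow $\cl p$.
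\item[(iii)] If this yields $2k+1$ members, move them to the front of the list. Otherwise contract a minimal module inside $\cl p$, and put the strategies that replace it at the front.
\end{enumerate}
Inside a module with at most $2k$ members, a minimal module is found in $O(k^4)$ steps by trying all pairs.

Call a strategy \emph{settled} if its position exceeds $2k+1$ and it lies outside the least module containing all its predecessors in the list. We claim that the number of unsettled strategies never increases. This is clear in (i). For the other rounds, let $Z$ be the least module containing the first $2k+1$ strategies. It contains $\cl p$ and no settled strategy.

A move gives a settled strategy only new predecessors from $Z$, so that strategy stays settled. Call the move \emph{good} if $\cl p$ omits one of the first $2k+1$ strategies, and let $v$ be the first one omitted. After the move, $v$ has at least $2k+1$ predecessors, and all of them lie in $\cl p$. So a good move settles a strategy that was unsettled.

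Now consider a contraction of $X\subseteq Z$ that shortens the list by $d$. Let $v$ be settled, and let $Y\supseteq Z$ be the least module containing its predecessors. The module $Y'$ of Theorem~\ref{thm:survive} contains all new predecessors of $v$, but not $v$. So $v$ can become unsettled only by entering the first $2k+1$ positions. Its position falls by at most $d$, so this happens to at most $d$ strategies. As the list is shorter by $d$, the claim follows.

Consequently there are at most $N$ good moves, in addition to at most $N$ contractions. If $k\ge w$, the $k+1$ strategies in (ii) do not form a tight set, so for some pair $p$ the module $\cl p$ omits one of them. Whatever the history, a round is then a contraction or a good move with probability at least $2/(k(k+1))$. The expected number of rounds is therefore at most $k(k+1)N$.

Run at most $32k(k+1)N$ rounds for each of $k=2,4,8,\dots$, always continuing with the current game. The phase for $k$ costs $O(k^4N\log S)$. Once $k\ge w$, each phase fails to finish with conditional probability at most $1/32$, by Markov's inequality, while the cost bound grows by a factor $16$ per phase. The expected total is $O(w^4N\log S)$.
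\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:components} to a construction attaining $\lambda^*$ and to one attaining $\omega$. It shows that each component has size at most $\lambda^*$ and width at most $\omega$. Proposition~\ref{prop:time} gives (a), including the number of calls. For (b), add the bounds of Proposition~\ref{prop:contract} over the components, which together have at most $n$ rows and $m$ columns.
\end{proof}

Contractions can be nested deeply, so we check that the numbers stay short. Call an equilibrium $(x,y)$ \emph{extreme} if $y$ spans the solution space of
\[z_j=0\quad(y_j=0),\qquad (Az)_i=(Az)_{i'}\quad(i,i'\text{ best responses to }y),\]
and the same holds for $x$. Vertex enumeration returns such equilibria. Any equilibrium can be made extreme in polynomial time: while the system has a nonzero solution with coordinate sum $0$, move $y$ along it until a further equation holds, and then treat $x$ likewise.

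\begin{proposition}\label{prop:bits}
If the solver returns extreme equilibria, all numbers computed outside the solver have length polynomial in that of the input. In particular, both variants are also fpt in the bit model.
\end{proposition}
\begin{proof}
We may assume integer payoffs of absolute value at most $L\geq1$. In variant (a), the equilibria of the components have polynomial length by Cramer's rule.

In variant (b), regard the current columns as mixed strategies of the component, and let $W$ be their span. We claim that $W$ is defined by equations of the forms $z_j=0$ and $(Az)_i=(Az)_{i'}$, for original strategies $j,i,i'$. By \eqref{eq:compl} and induction, each current row has the same $A$-payoffs on $W$ as some original row. So at a contraction of $X$, the equations witnessing that $y$ is extreme can be written on $W$ in the two required forms. Every current column outside $X$ satisfies them, because the supports are disjoint and $X$ is a module. On the span of the columns of $X$ they define the line through $y$. Adding them therefore defines the new $W$, which proves the claim.

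Each current column is the only probability vector in $W$ with its support. Cramer's rule bounds its length. The same holds for the rows, and hence for the current payoffs.

Finally, the tests in steps 1--3 use only signed sums of boundedly many payoffs. If $y^1$ and $y^2$ have common denominators $d_1$ and $d_2$, then their combination across a split or a product has a common denominator of at most $4Ld_1d_2$. There are fewer than $\min(n,m)$ such combinations.
\end{proof}

As in \cite{jp}, the algorithm can be combined with the removal of strategies that are strictly dominated by another pure strategy.

\begin{proposition}\label{prop:dom}
Allow constructions also to add a strictly dominated strategy to a game, and define $\lambda^*$ and $\omega$ accordingly. Let step 1 remove strictly dominated strategies iteratively before each attempt to split. Then Theorem~\ref{thm:main} holds with $S(n+m)$ in place of $S\log^2S$.
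\end{proposition}
\begin{proof}
Let $H^-$ be the result of iterated removal from $H$. It is well known that $H^-$ does not depend on the order of removal and has the same equilibria as $H$. The operation respects equivalence and leaves sums unchanged. Also $(H_1\times H_2)^-=H_1^-\times H_2^-$ \cite[Proposition 8]{jp}: removals in a factor carry over to the product, and if $\delta_1(j_1)+\delta_2(j_2)$ is always positive, then so is $\delta_1$ or $\delta_2$.

In the proof of Proposition~\ref{prop:components}, close $\mathcal C$ under the new operation too. By induction on the generation of $H\in\mathcal C$, the game $H^-$ has the form \eqref{eq:normal}, and so lies in $\mathcal C$. Every game that is split or passed to step 2 is now such an $H^-$. The rest of that proof is unchanged.

For the removals we use counters, as in \cite{kpt}. For each ordered pair of rows in a common block, count the columns of the block against which the second row is not strictly better than the first, and do the same for columns. A counter at zero signals a dominated strategy. During one execution of step 1, each strategy enters and leaves each counter at most once, for a total of $O(S(n+m))$ steps. There are at most $2\min(n,m)$ tests for a split, and each takes $O(S)$ steps directly. The total size still halves at each level of the recursion, and $\log^2S=O(n+m)$.
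\end{proof}

\section{Evaluation}
We have not implemented the algorithm, and we assess it against a lower bound instead. On square games, the dependence on $S$ in Theorem~\ref{thm:main}(a), and in the randomized form of (b), is optimal up to the factor $\log^2S$.

\begin{proposition}\label{prop:lower}
Suppose that an algorithm finds an exact equilibrium with probability at least $2/3$ on every $n\times n$ game with $\lambda^*=1$. Then on some such game it reads at least $n(n-1)/6$ payoffs in expectation.
\end{proposition}
\begin{proof}
For bits $z=(z_{ij})_{i>j}$, define $G_z$ by
\[A_{ij}=\begin{cases}0&i<j,\\-1&i=j,\\2i+z_{ij}&i>j,\end{cases}\qquad\qquad
B_{ij}=\begin{cases}-j&i<j,\\1&i=j,\\0&i>j.\end{cases}\]
For $t\ge2$, the leading $t\times t$ subgame splits into the leading $(t-1)\times(t-1)$ subgame and the cell $(t,t)$. So $\lambda^*(G_z)=1$.

In every equilibrium of a sum, both players give positive weight to both summands, and conditioning on the first summand gives an equilibrium of it \cite[Lemma 5 and Theorem 6]{jp}. By induction, every equilibrium $(x,y)$ of $G_z$ has full support. In particular $(Ay)_i=(Ay)_1$ for all $i$. Flipping $z_{ij}$ changes the left side by $\pm y_j\ne0$ and leaves the right side unchanged. So two games that differ in one bit have no common equilibrium.

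Run the algorithm with the same random choices on $G_0$ and on the game with only $z_{ij}$ flipped. With probability at least $1/3$ both outputs are correct. They then differ, so the run on $G_0$ has read $A_{ij}$. Summing over all $i>j$ gives the bound.
\end{proof}

Two questions remain open. Our near-linear bound for $\omega$ uses randomization, and we have no deterministic counterpart. Also, $\omega$ allows general modules only in the leaves of a construction. We do not know whether the problem stays fpt when products may occur inside arbitrary modules as well.

\end{document}
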